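\documentclass{article}
\usepackage[textwidth=14cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Aircraft Landing Problem:\\A Short Optimality Proof for a Given Landing Sequence\\with Consecutive Separation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider aircraft that land on a single runway in a given feasible order, each within a time window and at a safe distance from its immediate predecessor. The goal is to minimize the total weighted earliness and tardiness. Awasthi, Kramer and L\"assig stated that this problem is solved exactly by starting from the latest landing times and repeatedly shifting blocks of aircraft to earlier times. We give a short, self-contained proof, which caps an arbitrary competing schedule by the schedule of the algorithm and applies one summation identity twice. Two points in the description of the algorithm have to be fixed first: the step length must ignore aircraft that are exactly on time, and a rule is needed for choosing among the admissible blocks. Small examples show that the statement is false otherwise. With these points fixed, the theorem holds for all instances covered by the original statement, and the run-time is $O(N^2)$ for $N$ aircraft, in place of the stated $O(N^3)$.
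\end{abstract}

\section{Introduction}
An air traffic controller has to decide in which order the approaching aircraft land and at what times. Each aircraft has a time window and a target time, and a penalty is charged for every unit of time by which it is early or late. Because of wake turbulence, landings must also be kept apart. Many methods for this aircraft landing problem (ALP) search over landing sequences, and so they need the best landing times for each sequence they try.

Awasthi, Kramer and L\"assig~\cite{akl} proposed an algorithm for this subproblem on a single runway, in the case where only the separation between consecutive aircraft matters. It lands every aircraft as late as possible and afterwards only moves landings earlier. Their main theorem~\cite[Theorem~1]{akl} says that the result is optimal. The hard part of such a statement is to rule out that some aircraft was moved too far, because no move is ever taken back.

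Our proof deals with this as follows. Let $F$ be the total penalty, $x$ the current schedule of the algorithm, and $y$ any feasible schedule. We follow the componentwise minimum $\min\{x,y\}$. At the start it equals $y$, no step of the algorithm increases its penalty, and at the end it is no cheaper than $x$. Hence
\[
F(y)=F(\min\{x^{\rm start},y\})\;\ge\;F(\min\{x^{\rm end},y\})\;\ge\;F(x^{\rm end}).
\]
Each of the two inequalities takes a few lines.

The description in~\cite{akl} lists conditions on the sets of aircraft to be moved, but it does not say which set to take when several qualify. Taking the longest can give a wrong answer, as we show in Section~\ref{results}. In Section~\ref{alg} we give a rule whose sets satisfy all the original conditions, and we read the step length so that it is positive, as~\cite{akl} intends. Section~\ref{opt} proves the theorem for the algorithm so specified, with no further assumption on the instance. Section~\ref{time} bounds the run-time.

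\section{Related Work}
Timing a fixed sequence is a classical task, and the change of variables that turns it into isotonic regression is standard; see the survey of Vidal~\emph{et al.}~\cite{vidal}. In 1988, Garey~\emph{et al.}~\cite{gtw} gave an $O(N\log N)$ block-shifting algorithm for equal penalty rates. In 2000, Best~\emph{et al.}~\cite{bcu} proved the pool-adjacent-violators algorithm correct for separable convex costs by verifying the Karush--Kuhn--Tucker conditions. The algorithm studied here appeared in 2013~\cite{akl}, with an argument made of three lemmas and two case analyses. In 2018, Faye~\cite{faye} gave an $O(N^2)$ dynamic programming algorithm for the landing times when the separations satisfy the triangle inequality. In 2019, Rote~\cite{rote} gave a very simple $O(N\log N)$ algorithm for weighted $L_1$ isotonic regression, which maintains a piecewise linear value function. The solvability of the problem, and our time bound, are thus already known through other algorithms.

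The closest arguments to ours come from lattice and discrete convex optimization. Taking the componentwise minimum of two solutions is the basic device of Topkis~\cite{topkis}. Descent methods that move a set of coordinates by a common amount were analysed by Kolmogorov and Shioura in 2009~\cite{ks} and by Fujishige~\emph{et al.} in 2015~\cite{fms}. The principle that such a descent, started above a minimizer, stays above one belongs to that theory. Splitting an isotonic problem into threshold sets is also known, for instance from Hochbaum and Queyranne~\cite{hq} and Jordan~\emph{et al.}~\cite{jmz}.

We borrow these ideas but use none of these results. Our contribution is to reduce the proof to two sign checks in a single identity. It needs no multipliers, no value functions, no optimal solutions of subproblems and no local optimality criterion. It never considers delaying an aircraft, and it does not assume that an optimal schedule exists.

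\section{Problem Formulation}
In this section we state the problem and remove the separation times from it. The aircraft are numbered $1,\dots,N$ in landing order.

\medskip\noindent
Let,\\
$E_i,\ T_i,\ L_i$ = the earliest, target and latest landing times of aircraft $i$,\\
$ST_i$ = its scheduled landing time,\\
$g_i,\ h_i$ = its positive penalty rates for earliness and for tardiness,\\
$S_{i-1,i}$ = the time that must pass between the landings of $i-1$ and $i$.

\medskip
The constraints are $E_i\le ST_i\le L_i$ and $ST_i\ge ST_{i-1}+S_{i-1,i}$. This is the special case of~\cite[Theorem~1]{akl}, in which separations between non-consecutive aircraft are redundant.\footnote{It is enough that the hypothesis of that theorem holds for the schedules the algorithm visits. The algorithm then makes the same steps as it does here, and its output is feasible for the full problem and optimal for a relaxation of it.}

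Subtract $S_{1,2}+\dots+S_{i-1,i}$ from $ST_i,E_i,T_i,L_i$ and call the results $x_i,e_i,t_i,l_i$. A schedule $x$ is then \emph{feasible} if and only if
\[
x_1\le x_2\le\dots\le x_N\qquad\text{and}\qquad e_i\le x_i\le l_i\quad\text{for all }i.
\]
We assume that the landing sequence is feasible, that is, some feasible schedule exists. The objective is to minimize
\begin{equation}\label{obj}
F(x)=\sum_{i=1}^N f_i(x_i),\qquad f_i(u)=\max\{-g_i(u-t_i),\;h_i(u-t_i)\}.
\end{equation}

\section{The Exact Algorithm}\label{alg}
In this section we describe the algorithm of~\cite{akl} in the new variables. For a feasible schedule $x$, with $x_0=-\infty$, its deviations, extra separations and net penalty rates are
\[
D_i=x_i-t_i,\qquad ES_i=x_i-\max\{x_{i-1},e_i\},\qquad
PL_i=\begin{cases}-g_i,&\text{if }D_i\le0,\\ h_i,&\text{if }D_i>0.\end{cases}
\]
Thus $F(x)=\sum_i D_i\,PL_i$. We write $(i:j)$ for the interval $\{i,\dots,j\}$, where $i\le j$, and $PL(A)$ for $\sum_{k\in A}PL_k$. We call $x_k$ the \emph{level} of aircraft $k$. The aircraft at any one level form an interval.

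\begin{Definition}\label{block}
An interval $(i:j)$ is \emph{movable} if $x_{i-1}<x_i=\dots=x_j$ and $x_k>e_k$ for all $k\in(i:j)$. A movable interval is a \emph{block} if
\begin{equation}\label{suffix}
PL(\mu:j)>0\qquad\text{for every }\mu\in(i:j).
\end{equation}
\end{Definition}

\begin{Definition}\label{shift}
To \emph{shift} a block $(i:j)$ at level $a$ is to lower $x_i,\dots,x_j$ to the level
\begin{equation}\label{b}
b=\max\bigl(\{x_{i-1}\}\cup\{e_k: k\in(i:j)\}\cup\{t_k: k\in(i:j),\ t_k<a\}\bigr).
\end{equation}
\end{Definition}

By these definitions $b<a$, and a shift keeps the schedule feasible. A block begins with the first aircraft of its level, so each level holds at most one maximal block. The blocks at a level depend only on which aircraft are at that level.

\begin{algorithm}[ht]\caption{Landing Times for a Given Sequence}\label{main}
\begin{algorithmic}[1]
\STATE $x_i\leftarrow\min\{l_i,\dots,l_N\}$ for all $i$
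\FOR{$i=1$ \textbf{to} $N$}
\STATE \textbf{if} $D_i>0$ \textbf{then} $x_i\leftarrow x_i-\min\{D_i,ES_i\}$
\ENDFOR
\STATE $\varGamma\leftarrow$ the set of maximal blocks
\WHILE{$\varGamma\ne\varnothing$}
\STATE shift the members of $\varGamma$ one by one, in landing order
\STATE $\varGamma\leftarrow$ the set of maximal blocks
\ENDWHILE
\RETURN $F(x)$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{main}, the values $D$, $ES$ and $PL$ always refer to the current schedule. Every change of $x$ after line~1 is the shift of a block. In line~3, the single aircraft $i$ is a block exactly when $D_i>0$ and $ES_i>0$, and then $a-b=\min\{D_i,ES_i\}$. In line~6, each member of $\varGamma$ is still a maximal block when its turn comes, because the shifts before it involve only lower levels.

Lines~1--3 are Algorithm~1 of~\cite{akl}, and the whole is Algorithm~2 of~\cite{akl} with the following two points fixed.

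\emph{Step length.} The step $a-b$ is the minimum of $ES_i$, the numbers $x_k-e_k$ in the block, and the smallest positive $D_k$ in the block. Definition~5 of~\cite{akl} has ``non-negative'' in place of ``positive''. This allows steps of length zero, contrary to Lemma~3 there.

\emph{Choice of $\varGamma$.} Definition~4 of~\cite{akl} asks for disjoint intervals that we call \emph{admissible}. These are the movable intervals $(i:j)$ with $i<j$ such that $PL(\mu:j)>0$ holds for $\mu=i$ and for the last $\mu\in(i:j)$ with $D_\mu\le0$, if there is one. A level can hold several admissible intervals.

The next lemma confirms that taking maximal blocks is a valid way to make this choice. The optimality proof does not use it.

\begin{lemma}\label{conform}
(a) After a maximal block is shifted, no block remains at its former level.
(b) In Algorithm~\ref{main}, every member of $\varGamma$ is admissible, and $\varGamma$ is empty only if no admissible interval exists.
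\end{lemma}

\begin{proof}
(a) Let $(i:j)$ be the shifted block. A remaining block would have the form $(j+1:j')$. Adding the inequalities~\eqref{suffix} for the two blocks shows that $(i:j')$ was a block before the shift, which contradicts maximality.

(b) For the first claim we only have to show that no single aircraft $k$ is a block, that is, has $D_k>0$ and $ES_k>0$. This holds after lines~2--3, since step $k$ achieves it and later steps change neither $x_k$ nor $x_{k-1}$. Shifting a maximal block $(i:j)$ increases no $D_k$, and no $ES_k$ except $ES_{j+1}$. If aircraft $j+1$ was at the level of the block, it does not become a block, by (a). Otherwise its level is unaffected.

For the second claim, an admissible interval has positive sum $PL$. Its shortest prefix with positive sum is a block, because all shorter prefixes have sum at most zero.
\end{proof}

\section{Proof of Optimality}\label{opt}
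\begin{theorem}\label{thm}
Consider any feasible landing sequence on a single runway, with separation constraints between consecutive aircraft. Start from $x_i=\min\{l_i,\dots,l_N\}$ and shift blocks, in any order, until no block is left. This takes at most $3N^2$ shifts, and the final schedule is optimal. In particular, Algorithm~\ref{main} returns the optimal value of~\eqref{obj}.
\end{theorem}

\begin{proof}
Let $y$ be any feasible schedule. Since $y_i\le y_k\le l_k$ for $k\ge i$, the initial schedule satisfies $x_i\ge y_i\ge e_i$ and is therefore feasible. By~\eqref{b}, every $x_i$ stays among the at most $3N$ numbers $e_k,t_k,l_k$. Each shift lowers some $x_i$, so there are at most $3N^2$ shifts.

Throughout the run put $z_k=\min\{x_k,y_k\}$. The schedule $z$ is always feasible, and initially $z=y$. We use twice the following identity, which holds for all $d_1,\dots,d_N\ge0$ because aircraft $k$ contributes $PL_k$ to the integrand for $0\le s<d_k$:
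\begin{equation}\label{layer}
\sum_{k=1}^N PL_k\,d_k=\int_0^\infty PL(\{k:d_k>s\})\,ds .
\end{equation}

\noindent\textbf{Step 1: A shift does not increase $F(z)$.}
Let the block $(i:j)$ move from level $a$ to level $b$, and take $PL$ before the move. For $k$ in the block, $z_k\le a$ is replaced by $\min\{z_k,b\}$, so it falls by $d_k=\max\{z_k-b,0\}$. For all other $k$ put $d_k=0$. By~\eqref{b}, each $f_k$ of the block is linear on $[b,a]$ with slope $PL_k$. Hence $F(z)$ falls by $\sum_k PL_k\,d_k$. As $z$ is non-decreasing, each set $\{k:d_k>s\}$ is empty or of the form $(\mu:j)$. By~\eqref{suffix} and~\eqref{layer}, the sum is non-negative.

\medskip
\noindent\textbf{Step 2: If no block is left, then $F(x)\le F(z)$.}
Every movable interval $A$ now has $PL(A)\le0$, since otherwise its shortest prefix with positive sum would be a block. Put $d_k=x_k-z_k\ge0$. By~\eqref{obj} we have $f_k(z_k)\ge PL_k\,(z_k-t_k)$, and so
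\[
F(x)-F(z)\le\sum_k PL_k\,d_k .
\]
Within one level of $x$ the numbers $d_k$ are non-increasing, so the aircraft with $d_k>s$ form a prefix of that level. This prefix is empty or movable, because its members satisfy $x_k>z_k\ge e_k$. Thus $\{k:d_k>s\}$ is a disjoint union of movable intervals. By~\eqref{layer}, the sum is non-positive.

\medskip
At the end of the run, therefore, $F(x)\le F(z)\le F(y)$. Since $y$ was arbitrary, $x$ is optimal.
\end{proof}

\section{Algorithm Run-Time Complexity}\label{time}
\begin{lemma}
Algorithm~\ref{main} performs $O(N^2)$ arithmetic operations and comparisons.
\end{lemma}

\begin{proof}
A movable interval $(i:j)$ is a block exactly when $PL(i:j)$ is larger than zero and larger than every $PL(i:m)$ with $i\le m<j$. Hence one scan of the prefix sums of each level finds $\varGamma$. The members of $\varGamma$ are disjoint, so one iteration of the \emph{while} loop takes $O(N)$ operations. The same holds for lines~1--4.

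Let $a$ be the highest level that holds a block at the start of an iteration. During the iteration no aircraft leaves a level above $a$, and none enters a level $a$ or higher. By Lemma~\ref{conform}(a), all blocks lie below $a$ afterwards. Every level is one of the numbers $e_k,t_k,l_k$, so there are at most $3N$ iterations.
\end{proof}

\section{Results}\label{results}
We now give two instances which show that both points fixed in Section~\ref{alg} are needed. All separation times equal $1$, and landing times are given in the original variables.

For the step length, take two aircraft with window $[0,10]$, targets $T=(2,2)$ and rates $g=h=(1,2)$. Lines~1--3 give $ST=(2,3)$ and $D=(0,1)$. The interval $(1:2)$ is admissible, and its smallest non-negative deviation is $0$. With that step length the algorithm never stops.

For the choice of $\varGamma$, take five aircraft with window $[0,6]$ and
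\[
T=(3,2,5,6,5),\qquad g=h=(1,3,2,1,2).
\]
Lines~1--3 give $ST=(2,3,4,5,6)$ and $PL=(-1,3,-2,-1,2)$. The last aircraft with $D_\mu\le0$ is $\mu=4$, and $PL(1:5)=PL(4:5)=1$. So $(1:5)$ is admissible, and the procedure sketched in~\cite[Sections~5 and~7]{akl}, which shortens a set only when the test at $\mu$ fails, would not shorten it. It is not a block, because $PL(3:5)=-1$. The maximal block is $(1:2)$. For either interval the step length is $1$, under both readings.

\begin{table}[ht]
\centering
\caption{The two choices of $\varGamma$ on the instance with five aircraft.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}\hline
Schedule & $ST$ & $D$ & Penalty\\ \hline
After lines 1--3 & $(2,3,4,5,6)$ & $(-1,1,-1,-1,1)$ & $9$\\
If $(1:5)$ is moved & $(1,2,3,4,5)$ & $(-2,0,-2,-2,0)$ & $8$\\
If $(1:2)$ is moved & $(1,2,4,5,6)$ & $(-2,0,-1,-1,1)$ & $7$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} shows the outcomes. After $(1:5)$ is moved no aircraft is late, so the algorithm stops with penalty $8$, whereas Algorithm~\ref{main} returns the optimum $7$. The example also locates the gap in the original proof. Its Case~4 dismisses later landing times on the ground that they would only undo an earlier step. Here, delaying aircraft $3$, $4$ and $5$ undoes just a part of a step, and it lowers the penalty.

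\section{Conclusion}
For a given feasible sequence on one runway with consecutive separation constraints, the algorithm of Awasthi, Kramer and L\"assig is exact and runs in quadratic time, provided that its step length uses positive deviations and that it selects maximal blocks. The proof rests on two sign conditions. Positive suffix sums ensure that a shift never harms a competing schedule capped by the current one. Non-positive prefix sums ensure that, at the end, the capped schedule has no advantage left. We make no claim about general separation constraints or about the assignment of aircraft to several runways.

\end{document}
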